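# Harmonic Kernel Decomposition without Symmetric Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic variational Gaussian processes split a kernel along a symmetry group and model the pieces independently. Their existing justification needs symmetric inputs. We show that in high dimension the symmetry appears on its own. For every log-concave input distribution, reflections along the principal axes nearly diagonalize the covariance operator of the RBF kernel, and the orbit of a single inducing point supplies the approximating eigenvalues and eigenfunctions. For whitened data in dimension $d$ with lengthscale $\ell$, the trace-norm error is $O(\sqrt d/\ell^2)$. The resulting threshold $\ell\approx d^{1/4}$ is sharp. At shorter lengthscales we determine the worst-case asymmetry in relative entropy: it is $d/\ell^4$, up to a factor $\log^2\ell$. For arbitrary covariances of bounded trace, and any isotropic kernel, a dimension-free number of orbits suffices. As a consequence, a harmonic model with diagonal covariance matches exact GP predictions on asymmetric data, with no upper limit on the sample size.

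## 1 Introduction

A sparse variational Gaussian process (SVGP) with $M$ inducing points pays $O(M^3)$ per step (Titsias, 2009). Sun et al. (2021) reduce this cost with the harmonic kernel decomposition (HKD), which writes an invariant kernel as a sum of orthogonal kernels. Their harmonic variational Gaussian process (HVGP) gives each summand its own inducing points and its own variational factor.

The analysis of that model assumes that the input distribution is invariant too (Sun et al., 2021, Theorem 4.2). Their regression experiments go further. They negate principal components of datasets with no evident symmetry, and the method still performs well. Such reflections preserve the mean and covariance, while the kernel depends on moments of every order. Whether the HKD is a general-purpose method depends on how much those higher moments matter.

In this paper we answer this question for inputs satisfying a Poincaré inequality, a class that contains all log-concave distributions. We study the covariance operator of the kernel, which determines its Mercer expansion and the Nyström error of every set of inducing variables. For whitened log-concave data and the RBF kernel, we obtain the following worst-case behaviour.

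| Lengthscale | Distance to a block-diagonal operator |
|---|---|
| $d^{1/4}\lesssim\ell\lesssim d^{1/2}$ | $\Theta(\sqrt d/\ell^2)$ in trace norm |
| $1\lesssim\ell\lesssim d^{1/4}$ | $\Theta(1)$ in trace norm; $d/\ell^4$ in relative entropy, up to $\log^2\ell$ |
| $\ell\lesssim1$ | $\Theta(d)$ in relative entropy |

High-dimensional kernel theory has mostly worked at $\ell\asymp\sqrt d$, where the kernel can be truncated at a fixed polynomial degree. At $\ell=d^{1/4}$ the relevant degrees are of order $\sqrt d$, and at constant $\ell$ they are of order $d$. Our two quantitative theorems use no truncation. They rest on an exact cancellation in the derivatives of the RBF feature map.

## 2 Background

### 2.1 Harmonic Kernel Decomposition

We absorb lengthscales into the inputs, so the RBF kernel is $k(x,x')=e^{-|x-x'|^2/2}$. An *isotropic kernel* is a mixture $\int e^{-a|x-x'|^2/2}\,\nu(da)$ for a probability measure $\nu$. Matérn and rational quadratic kernels are examples. Write $\mathcal H$ for the RKHS and $\phi(x)=k(\cdot,x)$, a unit vector.

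Let $\Gamma=\{\pm1\}^d$ act by negating coordinates. Its harmonics are indexed by subsets $S\subseteq[d]$:

$$k_S(x,x')=2^{-d}\sum_{g\in\Gamma}\Big(\prod_{j\in S}g_j\Big)k(x,gx').$$

Then $k=\sum_Sk_S$ and $\mathcal H=\bigoplus_S\mathcal H_S$. The GP splits as $f=\sum_Sf_S$ with independent summands (Sun et al., 2021). The same holds for the subgroup $\Gamma_h$ that fixes the first $h$ coordinates.

### 2.2 Covariance Operators

The covariance operator of an input law $P$ is

$$\rho_P=\mathbb E_{X\sim P}[\phi(X)\otimes\phi(X)].$$

It is positive with trace one, and its nonzero eigenvalues are the Mercer eigenvalues. We call a positive trace-one operator *harmonic* if it commutes with the group, that is, if it is block diagonal with respect to the $\mathcal H_S$.

A set of $M$ inducing variables, possibly inter-domain, spans a subspace $V\subset\mathcal H$. Its expected Nyström trace error per data point is

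$$\operatorname{Err}(V)=1-\operatorname{tr}(\Pi_V\rho_P).$$

This error governs the SVGP approximation (Burt et al., 2020). Let $\operatorname{Err}^*_M$ be its minimum over all $V$ of dimension $M$.

We write $\|\cdot\|_p$ for Schatten norms and $|\cdot|$ for the Euclidean norm of a tensor. Entropy and relative entropy (Bach, 2022) are

$$\operatorname{Ent}(\rho)=-\operatorname{tr}\rho\log\rho,\qquad D(\rho\|\tau)=\operatorname{tr}\rho(\log\rho-\log\tau).$$

### 2.3 Input Distributions

We centre the inputs and use principal coordinates. Thus $X$ has covariance $Z^2$, where $Z=\operatorname{diag}(z)$ and $z_1\ge\dots\ge z_d>0$. Put $s=z_1$. Whitened data with lengthscale $\ell$ have $z_j=s=1/\ell$.

**Definition 2.1 (Regular Inputs).** $P$ is *$\kappa$-regular* if $Y=Z^{-1}X$ satisfies $\operatorname{Var}g(Y)\le\kappa\,\mathbb E|\nabla g(Y)|^2$ for all locally Lipschitz $g$.

Necessarily $\kappa\ge1$. Every log-concave law is $\kappa$-regular with a universal $\kappa$, by the recent resolution of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026). We keep $\kappa$ explicit, so the earlier bound $\kappa=O(\log d)$ of Klartag (2023) can be substituted. Nonconvex laws also qualify, such as Lipschitz images of Gaussians whose covariance is bounded below.

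## 3 Harmonic Decomposition of the Covariance Operator

In this section we compare $\rho_P$ with harmonic operators. The proofs are in Appendix A.2.

### 3.1 A Single Orbit

Two harmonic operators can be built from the covariance alone. The first, $\rho_G$, belongs to the Gaussian law $\mathcal N(0,Z^2)$. The second belongs to the uniform law on the orbit of the point $z$:

$$\rho_z=\sum_Sk_S(\cdot,z)\otimes k_S(\cdot,z).$$

This sum is already an eigendecomposition, with eigenvalues $\lambda_S=k_S(z,z)$. For the RBF kernel,

$$k_S(x,z)=e^{-(|x|^2+|z|^2)/2}\prod_{j\in S}\sinh(x_jz_j)\prod_{j\notin S}\cosh(x_jz_j).\tag{1}$$

**Theorem 3.1 (One Orbit).** *For the RBF kernel and every $\kappa$-regular $P$,*

$$\|\rho_P-\rho_G\|_1\le10\,\kappa\sqrt d\,s^2,\qquad\|\rho_P-\rho_z\|_1\le13\,\kappa\sqrt d\,s^2.$$

So for $\ell\gg d^{1/4}$, the HKD at one point approximates the whole Mercer decomposition. In particular, the sorted eigenvalue sequences agree in $\ell_1$ to the same accuracy.

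### 3.2 Shorter Lengthscales

The trace distance saturates at $\ell\approx d^{1/4}$. Relative entropy remains informative beyond that point.

**Theorem 3.2 (Every Lengthscale).** *There is a universal $C$ such that, for the RBF kernel and every $\kappa$-regular $P$ with $s\le1$,*

$$D(\rho_P\|\rho_G)=\operatorname{Ent}(\rho_G)-\operatorname{Ent}(\rho_P)\le C\kappa^2\,d\,s^4\log^2(3/s^2).$$

*If $P$ is log-concave, then also $D(\rho_P\|\rho_G)\le Cd$ for every $s$.*

The second bound is a direct consequence of the slicing theorem. The first is the new one. For whitened data $\operatorname{Ent}(\rho_G)\asymp ds^2\log(3/s^2)$. Hence asymmetry accounts for a vanishing fraction of the entropy whenever $\ell\to\infty$, however slowly compared with $d$.

### 3.3 An Extremal Example

Skewed independent coordinates attain these rates, apart from the logarithm.

**Proposition 3.3 (Sharpness).** *Let $X_j=s(E_j-1)$ with independent standard exponentials $E_j$, and use the RBF kernel. There are universal $c,d_0>0$ such that every harmonic $\tau$ satisfies:*

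1. *$\|\rho_P-\tau\|_1\ge c\min(1,\sqrt d\,s^2)$, if $d\ge d_0$ and $s\ge d^{-1/2}$;*
2. *$D(\rho_P\|\tau)\ge c\,d\min(1,s^4)$, for all $d$ and $s$.*

### 3.4 Arbitrary Covariances and Kernels

A dominant principal component can be visibly skewed, so we cannot always negate every coordinate. The next theorem shows that only boundedly many must be spared. Its condition $\mathbb E|X|^2\le R$ is the scaling used by the median heuristic.

**Theorem 3.4 (Boundedly Many Orbits).** *Fix an isotropic kernel and numbers $\kappa,R,\varepsilon$. There are integers $h,m$, independent of the dimension, with the following property. For every $\kappa$-regular $P$ with $\mathbb E|X|^2\le R$, some $\Gamma_h$-invariant law $Q$, supported on at most $m$ orbits, satisfies $\|\rho_P-\rho_Q\|_1\le\varepsilon$.*

Every block of $\rho_Q$ has rank at most $m$. Nothing is assumed about the condition number or effective rank of the covariance.

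## 4 Harmonic Variational Gaussian Processes on Asymmetric Data

An HVGP restricts an SVGP in two ways. Each inducing variable belongs to one harmonic, and different harmonics are independent. We bound the effect of each restriction and then construct a complete posterior. The proofs are in Appendix A.3.

### 4.1 Harmonic Inducing Variables

**Corollary 4.1 (Optimality).** *For every $M$:*

1. *In Theorem 3.1, the $M$ variables $f_S(z)$ with the largest $\lambda_S$ have error at most $\operatorname{Err}^*_M+13\kappa\sqrt d\,s^2$.*
2. *In Theorem 3.2, put $\Delta=D(\rho_P\|\rho_G)$. For every $\varepsilon>0$, error $\operatorname{Err}^*_M+\varepsilon$ is achieved by $\lceil Me^{(\Delta+1)/\varepsilon}\rceil$ inter-domain variables. Each lies in one harmonic and depends only on the covariance.*
3. *In Theorem 3.4, error $\operatorname{Err}^*_M+\varepsilon$ is achieved by $M$ variables, at most $m$ per harmonic. Each is a linear combination of the values of one $f_S$ at $m$ shared inducing points.*

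The comparison is with the best inducing variables of any kind, chosen with full knowledge of $P$.

### 4.2 Independent Harmonics

Replacing the posterior of $(f_S)_S$ by the product of its marginals preserves the predictive mean. It changes the predictive variance $V(x)=\operatorname{Var}(f(x)\mid y)$ to $\bar V(x)=\sum_S\operatorname{Var}(f_S(x)\mid y)$.

**Corollary 4.2 (Independence).** *Take any training set and any likelihood that is log-concave in the function values. In the setting of Theorem 3.1,*

$$\mathbb E_{X\sim P}|V(X)-\bar V(X)|\le10\kappa\sqrt d\,s^2+4\sqrt\kappa\,s.$$

*In the setting of Theorem 3.4, the left side is at most $\varepsilon$ for the harmonics of $\Gamma_h$, where $h$ depends only on the kernel and on $\kappa,R,\varepsilon$.*

This includes logistic and probit classification.

For regression with noise variance $\sigma^2$ we can give the variational covariance explicitly. Let $v\in(0,1]$ be the unique solution of

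$$v=\Psi(v):=\sum_S\frac{\lambda_S(\sigma^2+v)}{\sigma^2+v+N\lambda_S}.\tag{2}$$

This is the learning-curve approximation of Sollich (1999), applied to the orbit spectrum. Given $\eta\in(0,1]$, define an HVGP as follows.

- Give the inducing point $z$ to each harmonic with $\lambda_S\ge\eta/N$. Let $e$ be the sum of the remaining $\lambda_S$.
- Make the whitened variables $f_S(z)/\sqrt{\lambda_S}$ independent, with variances $(\sigma^2+v)/(\sigma^2+v+N\lambda_S)$.
- Choose their means to maximize the ELBO with noise variance $\sigma^2+e$.

**Theorem 4.3 (Diagonal Posterior).** *In the setting of Theorem 3.1, draw $N$ training inputs and a test input $X$ independently from $P$, and draw the labels from the GP model. Let $(\mu,V)$ and $(\tilde\mu,\tilde V)$ be the exact and HVGP predictive means and variances. With $\delta=13\kappa\sqrt d\,s^2+2\sqrt\kappa\,s$,*

$$\mathbb E|\mu(X)-\tilde\mu(X)|^2+\mathbb E|V(X)-\tilde V(X)|\le C_\sigma\big(\delta+\sqrt\eta+1/N\big),$$

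*where $C_\sigma$ depends only on $\sigma$.*

### 4.3 Computational Cost

The harmonics selected in Theorem 4.3 are closed under taking subsets. By (1), adding $j$ to $S$ multiplies $k_S(x,z)$ by $\tanh(x_jz_j)$. All $M$ features of an input in principal coordinates therefore cost $O(d+M)$ operations.

Both the prior and the variational covariance are diagonal. A step on a minibatch of size $B$ costs $O(B(d+M))$, and there are $O(M)$ variational parameters. An SVGP needs $O(M^3+BM^2)$ time and $O(M^2)$ parameters. These are costs per step; we do not bound the number of steps.

## 5 Related Works

The HKD, the HVGP and the use of principal-component negations are due to Sun et al. (2021). Burt et al. (2020) bound SVGP errors through the Mercer spectrum. For Gaussian inputs and the RBF kernel that spectrum is classical (Zhu et al., 1998).

The closest work on general inputs is the Hermite eigenstructure ansatz of Karkada et al. (2025). They observe that the covariance predicts kernel eigensystems on image data, and prove this for Gaussian data in limiting regimes. Theorem 3.1 gives a trace-norm statement of this kind for non-Gaussian data, and Proposition 3.3 locates where it fails.

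El Karoui (2010) treats kernel matrices of concentrated vectors with $N\asymp d$. Polynomial sample sizes have been analysed for spherical data or independent coordinates (Lu & Yau, 2022; Misiakiewicz, 2022; Dubova et al., 2023), and $N\asymp d^2$ for general covariances (Pandit et al., 2024). Our results concern the operator itself, allow dependent coordinates, and reach polynomial degrees that grow as a power of $d$.

Several tools are borrowed. Lemma A.1 is the dual form of the Stein kernel bounds of Courtade et al. (2019) and Fathi (2018). Combining Stein bounds with Gaussian interpolation to control classical entropy is due to Nourdin et al. (2014) and Ledoux et al. (2015). Differentiating operator entropy along a diffusion follows König & Smith (2014). Cumulant bounds like Lemma A.4 are central to Bizeul et al. (2026). The resolvent argument for (2) follows Bai & Zhou (2008).

## 6 Conclusion

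For log-concave inputs, principal-axis reflections are approximate symmetries of the kernel covariance operator. We found the lengthscale at which this fails and measured the failure at shorter lengthscales. The guarantees for inference concern additive errors in predictions and in the Nyström trace, with the population covariance known. They do not assert that the KL divergence between full posteriors vanishes. We leave open whether the logarithm in Theorem 3.2 can be reduced, and whether $\sqrt d\,s^2$ can be replaced by $(\sum_jz_j^4)^{1/2}$.

## A Proofs

### A.1 Lemmas

For a bounded operator $B$, put $F_B(x)=\langle\phi(x),B\phi(x)\rangle$, so that $\mathbb EF_B(X)=\operatorname{tr}(B\rho_P)$. Throughout, $G$ is a standard Gaussian vector independent of $Y$.

**Lemma A.1.** *For smooth $g$ with bounded derivatives and every $j$,*

$$\big|\mathbb E[Y_jg(Y)-\partial_jg(Y)]\big|\le\kappa\,\big(\mathbb E|\nabla^2g(Y)|^2\big)^{1/2}.$$

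*Proof.* Let $w(y)=g(y)-\langle\mathbb E\nabla g(Y),y\rangle$. Since $Y$ is centred with identity covariance, the left side equals $|\mathbb EY_jw(Y)|\le(\operatorname{Var}w)^{1/2}$. Apply the Poincaré inequality to $w$, and then to each centred coordinate of $\nabla w$. ∎

The next lemma is the cancellation mentioned in the introduction. Differentiating $\phi$ produces multiples of the identity tensor, whose norm is $\sqrt d$. They all disappear from these formulas.

**Lemma A.2.** *For the RBF kernel there are symmetric $n$-tensors $U_n^B(x)$ with $|U_n^B(x)|\le\sqrt{n!}\,\|B\phi(x)\|$ such that*

$$\nabla^2F_B=2\operatorname{Sym}\nabla U_1^B-U_2^B+U_2^{B^*}.\tag{3}$$

*If $B=B^*$, then $\nabla F_B=2U_1^B$ and*

$$\nabla^3F_B=6\operatorname{Sym}\nabla U_2^B-4U_3^B.\tag{4}$$

*Proof.* Let $\Phi_n[u]$ be the $n$th derivative of $r\mapsto e^{r^2|u|^2/2}\phi(x+ru)$ at $0$. From

$$\big\langle e^{|u|^2/2}\phi(x+u),\,e^{|w|^2/2}\phi(x+w)\big\rangle=e^{\langle u,w\rangle}$$

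we get $\langle\Phi_n[u],\Phi_n[w]\rangle=n!\langle u,w\rangle^n$. Thus $\Phi_n/\sqrt{n!}$ is an isometry on symmetric tensors, and $U_n^B=\Phi_n^*B\phi$ obeys the stated bound.

With primes denoting derivatives along $u$,

$$\Phi_1[u]=\phi',\qquad\Phi_2[u]=\phi''+|u|^2\phi,\qquad\Phi_3[u]=\phi'''+3|u|^2\phi'.$$

The product rule gives

$$F_B''=2\langle\phi',B\phi\rangle'-\langle\phi'',B\phi\rangle+\langle\phi'',B^*\phi\rangle.$$

Replacing $\phi''$ by $\Phi_2[u]$ adds $-|u|^2F_B+|u|^2F_B=0$, which proves (3). For self-adjoint $B$,

$$F_B'''=6\langle\phi'',B\phi\rangle'-4\langle\phi''',B\phi\rangle.$$

The corresponding replacements add $6|u|^2F_B'-12|u|^2\langle\phi',B\phi\rangle=0$, which proves (4). ∎

**Lemma A.3.** *Let $P'$ be the law of $(X_1,\dots,X_h,z_{h+1}G_{h+1},\dots,z_dG_d)$. Define $P''$ likewise, with independent signs $\epsilon_j$ in place of $G_j$. For an isotropic kernel,*

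$$\|\rho_{P'}-\rho_{P''}\|_1^2\le8\int\min\Big(1,\tfrac34a^2\sum_{j>h}z_j^4\Big)\,\nu(da).$$

*Proof.* View the two random feature vectors as unit vectors in $L^2\otimes\mathcal H$. The covariance operators are their partial traces over $L^2$. Embed the sign space in the Gaussian space by the isometry $\prod_{j\in S}\epsilon_j\mapsto\prod_{j\in S}G_j$, which leaves the partial trace unchanged. The inner product of the two vectors is then $o=\int\prod_{j>h}b(az_j^2)\,\nu(da)$, where

$$b(y)=\mathbb E\big[(1+G_1\epsilon_1)e^{-y(G_1-\epsilon_1)^2/2}\big]=\frac{1+2y}{(1+y)^{3/2}}\,e^{-y/(2+2y)}.$$

We have $b(0)=1$ and

$$(\log b)'(y)=-\frac{y(3+2y)}{2(1+y)^2(1+2y)}\ge-\tfrac32y,$$

so $b(y)\ge e^{-3y^2/4}$. The projections onto the two vectors have squared trace distance $4(1-o^2)\le8(1-o)$. Partial trace does not increase this distance. ∎

**Lemma A.4.** *The cumulant tensors $K_p$ of $Y$ satisfy $|K_{n+1}(j,\cdot)|\le\kappa^{n/2}n!$ for all $j$ and $n\ge1$.*

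*Proof.* A Poincaré inequality implies exponential moments, so $\Lambda(u)=\log\mathbb Ee^{\langle u,Y\rangle}$ exists near $0$. Let $A_n(y)=\nabla_u^ne^{\langle u,y\rangle-\Lambda(u)}|_{u=0}$. For $n\ge1$ we have $\mathbb EA_n(Y)=0$ and $\mathbb EY_jA_n(Y)=K_{n+1}(j,\cdot)$.

For a symmetric tensor $T$, $\partial_i\langle T,A_n\rangle=n\langle T(i,\cdot),A_{n-1}\rangle$. Induction with the Poincaré inequality gives $\mathbb E\langle T,A_n\rangle^2\le\kappa^n(n!)^2|T|^2$. The claim follows by Cauchy–Schwarz. ∎

**Gaussian interpolation.** For $0<t<1$ and smooth $F$ with bounded derivatives, put

$$X_t=Z(\sqrt t\,Y+\sqrt{1-t}\,G),\qquad g_t(y)=\mathbb EF\big(Z(\sqrt t\,y+\sqrt{1-t}\,G)\big),\qquad\xi_j=X_{t,j}-\frac{z_jG_j}{\sqrt{1-t}}.$$

Gaussian integration by parts gives

$$\mathbb E[\xi_jF(X_t)]=\mathbb E[X_{t,j}F(X_t)-z_j^2\partial_jF(X_t)]=z_j\sqrt t\;\mathbb E[Y_jg_t(Y)-\partial_jg_t(Y)],\tag{5}$$

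$$\frac d{dt}\mathbb EF(X_t)=\frac1{2t}\sum_j\mathbb E[\xi_j\partial_jF(X_t)]=\frac1{2t}\sum_j\mathbb E[Y_j\partial_jg_t(Y)-\partial_j^2g_t(Y)].\tag{6}$$

For tensor-valued $W$, integration by parts and Bessel's inequality for $G_1,\dots,G_d$ give

$$\big|\mathbb E\nabla W(y+\sqrt{1-t}\,G)\big|^2\le(1-t)^{-1}\,\mathbb E\big|W(y+\sqrt{1-t}\,G)\big|^2.\tag{7}$$

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Trace distances are at most $2$, so assume $s\le1$. Take $F=F_B$ with $B=B^*$ and $\|B\|\le1$. Apply (4), and apply (7) to $W(y)=Z^{\otimes2}U_2^B(Zy)$. For every $y$,

$$|\nabla^3g_t(y)|\le t^{3/2}\Big(\frac{6\sqrt2\,s^2}{\sqrt{1-t}}+4\sqrt6\,s^3\Big).$$

Use Lemma A.1 on each $\partial_jg_t$ in (6), then Cauchy–Schwarz over $j$. Integrating in $t$,

$$|\operatorname{tr}B(\rho_P-\rho_G)|\le\frac{\kappa\sqrt d}2\Big(6\sqrt2\,s^2\cdot\frac\pi2+4\sqrt6\,s^3\cdot\frac23\Big)\le10\kappa\sqrt d\,s^2.$$

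The supremum over $B$ is the trace norm. Lemma A.3 with $h=0$ gives $\|\rho_G-\rho_z\|_1\le\sqrt{6d}\,s^2$, which proves the second bound. ∎

**Proof of Theorem 3.2.** In one dimension, $\rho_G$ has geometric eigenvalues, and its normalized eigenfunctions $e_n$ are Hermite polynomials times a Gaussian (Zhu et al., 1998). Mehler's formula shows that $\sum_nu^ne_n(x)^2$ has the form $A(u)e^{-B(u)x^2}$ near $u=1$. Differentiating at $u=1$ and taking tensor products, we find that $\langle\phi(x),(\log\rho_G)\phi(x)\rangle$ is quadratic in $x$. Since $P$ and its Gaussian share two moments, $D(\rho_P\|\rho_G)=\operatorname{Ent}(\rho_G)-\operatorname{Ent}(\rho_P)$.

Data processing gives $D(\rho_P\|\rho_G)\le\mathrm{KL}(P\|\mathcal N(0,Z^2))$. For log-concave $P$ this is at most $Cd$, which is the entropic form of the slicing theorem (Bobkov & Madiman, 2011; Klartag & Lehec, 2025). It remains to prove the bound for $s\le1$.

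*Step 1: a measure on pairs of eigenvalues.* Fix $t\in(0,1)$ and put $q=t/(1-t)$. The operator $\rho_t$ of $X_t$ is injective, because $X_t$ has full support. Let $(\lambda_i,e_i)$ be an orthonormal eigenbasis. Then $\sum_ie_i(x)^2=1$. Since $\mathcal H$ is dense in $L^2$ of the law of $X_t$, the functions $e_i/\sqrt{\lambda_i}$ form an orthonormal basis of that space.

Fix a coordinate $j$, and write $\zeta=z_j$ and $\xi=\xi_j$. Evaluating all functions at $X_t$, define

$$m_{il}=\mathbb E[X_{t,j}e_ie_l],\qquad n_{il}=\mathbb E[(\partial_je_i)e_l],\qquad J_{il}=\mathbb E[\xi e_ie_l].$$

Differentiate $\lambda_ie_i(x)=\mathbb E[k(x,X_t)e_i(X_t)]$ using $\partial_jk(x,x')=(x_j'-x_j)k(x,x')$, and integrate against $e_l$. This gives $n_{il}=m_{il}(\lambda_l/\lambda_i-1)$. By (5),

$$J_{il}=m_{il}\beta_{il},\qquad\beta=1-\zeta^2(2\cosh\theta-2),\qquad\theta_{il}=|\log(\lambda_i/\lambda_l)|.$$

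Give the pair $(i,l)$ the weight $w_{il}=\frac12m_{il}^2(\lambda_i^{-1}+\lambda_l^{-1})$. Apply Parseval's identity and Bessel's inequality in $l$, and then sum over $i$:

$$\int dw=\mathbb EX_{t,j}^2=\zeta^2,\qquad\int\beta\,dw=\mathbb E[\xi X_{t,j}]=0,\qquad\int\beta^2dw\le\mathbb E\xi^2=\zeta^2q.\tag{8}$$

Since $\beta\le1$, it follows that $\int|\beta|\,dw\le2\zeta^2$.

Let $\theta_*\le\log(3/\zeta^2)$ be the value of $\theta$ at which $\beta=0$. The function $\cosh\theta-1$ is convex, and $e^{-\theta}(\cosh\theta-1)$ is increasing. Hence

$$0\le\theta_*-\theta\le\theta_*\beta\quad\text{if }\beta\ge0,\qquad0\le\theta-\theta_*\le\log(1+|\beta|)\quad\text{if }\beta\le0.\tag{9}$$

*Step 2: the entropy derivative.* By (6) and Parseval's identity,

$$\langle e_i,\dot\rho_te_i\rangle=\frac1t\sum_j\sum_l\frac{J_{il}n_{il}}{\lambda_l}=\frac1t\sum_j\sum_l\beta_{il}m_{il}^2(\lambda_i^{-1}-\lambda_l^{-1}).$$

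For $r>0$ let $\operatorname{Ent}_r(\rho)=\operatorname{tr}[r\log r-(\rho+r)\log(\rho+r)]$. In trace norm, the path $\rho_t$ is continuous on $[0,1]$ and continuously differentiable inside. Therefore $\frac d{dt}\operatorname{Ent}_r(\rho_t)=-\operatorname{tr}\dot\rho_t\log(\rho_t+r)$. The resulting double sum converges absolutely by (8). Symmetrizing it gives

$$\frac d{dt}\operatorname{Ent}_r(\rho_t)=\frac1t\sum_j\int\beta\,\theta^{(r)}\tanh(\theta/2)\,dw,\qquad\theta^{(r)}_{il}=\Big|\log\frac{\lambda_i+r}{\lambda_l+r}\Big|\le\theta_{il}.$$

By (8) and (9), $\int\theta|\beta|\,dw\le C_\zeta(q^{1/2}+q^{3/4})$, which is integrable against $dt/t$. Integrate in $t$ and let $r\downarrow0$. Use monotone convergence on the left and dominated convergence on the right.

The function $\theta\tanh(\theta/2)$ is 2-Lipschitz. We may subtract its value at $\theta_*$, since $\int\beta\,dw=0$. With (9) we obtain

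$$\operatorname{Ent}(\rho_G)-\operatorname{Ent}(\rho_P)\le2\sum_j\int_0^1\Big[\theta_*\!\int_{\beta>0}\!\beta^2\,dw+\int|\beta|\log(1+|\beta|)\,dw\Big]\frac{dt}t.\tag{10}$$

*Step 3: the Poincaré bound.* Let $B=\sum B_{il}\,e_i\otimes e_l$ be a finite sum. Set

$$\alpha^2=\mathbb E\|B\phi(X_t)\|^2=\sum B_{il}^2\lambda_l,\qquad\alpha_*^2=\mathbb E\|B^*\phi(X_t)\|^2=\sum B_{il}^2\lambda_i.$$

Combine (5), Lemma A.1, (3) and (7):

$$\Big|\sum B_{il}J_{il}\Big|\le\kappa\zeta t^{3/2}\Big[\Big(\frac{2s}{\sqrt{1-t}}+\sqrt2s^2\Big)\alpha+\sqrt2s^2\alpha_*\Big]\le4\kappa\zeta s\sqrt q\,(\alpha+s\alpha_*).$$

By duality, $\sum J_{il}^2/(\lambda_l+s^2\lambda_i)\le32\kappa^2\zeta^2s^2q$. On pairs with $\lambda_l\le\lambda_i$ we have $w_{il}\le m_{il}^2/\lambda_l$. Restricting to those pairs and using symmetry,

$$\int\frac{\beta^2}{1+s^2e^\theta}\,dw\le64\kappa^2\zeta^2s^2q.$$

Also $\zeta^2(1+s^2e^\theta)\le s^2(1+\zeta^2e^\theta)\le s^2(4+|\beta|)$. Together with $\int|\beta|\,dw\le2s^2$, this yields

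$$I:=\int\frac{\beta^2}{4+|\beta|}\,dw\le64\kappa^2\min(s^4q,\,s^2).$$

*Step 4: integration.* Put $T=3(1+q)/s^2$. We bound the two terms in the bracket of (10).

If $\zeta\ge s^2$, the first term is at most $10I\log T$. If $\zeta<s^2$, then (8) bounds it by

$$\zeta^2\log(3/\zeta^2)\min(1,q)\le2s^4\min(1,q)\log T.$$

In the second term, the region $|\beta|\le T$ contributes at most $10I\log T$. By (8), the rest contributes at most

$$\zeta^2q\,\frac{\log(1+T)}T\le s^4\min(1,q)\log T.$$

The bracket is therefore at most $C\kappa^2\min(s^4q,s^2)\log T$. Substitute $dt/t=dq/(q(1+q))$ and split the integral at $q=s^{-2}$. Each coordinate contributes at most $C\kappa^2s^4\log^2(3/s^2)$. ∎

**Proof of Proposition 3.3.** For $0<b<1$, the map $\phi(x)\mapsto\phi(bx)\otimes\phi(\sqrt{1-b^2}\,x)$ is an isometry compatible with negations. Tracing out the second factor shows that both distances to the harmonic operators are nondecreasing in $s$. We may thus assume that $s$ is small, and in part 1 that $\sqrt d\,s^2$ is small.

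In one dimension the functions $\psi_n=e^{-x^2/2}x^n/\sqrt{n!}$ are orthonormal in $\mathcal H$. Let $O$ have eigenvalues $\pm1$ on $(\psi_1\pm\psi_2)/\sqrt2$ and vanish on their orthogonal complement. Negation sends $O$ to $-O$. The one-dimensional covariance operator gives these two eigenvectors masses $p_\pm$, with

$$p=p_++p_-=\mathbb Ee^{-X_1^2}(X_1^2+X_1^4/2)=s^2+O(s^4),$$

$$\gamma=p_+-p_-=\sqrt2\,\mathbb Ee^{-X_1^2}X_1^3=2\sqrt2s^3+O(s^5).$$

For part 1, put $\omega=1/(s\sqrt d)\le1$, and let $O_j$ act on coordinate $j$. The contraction $\sin(\omega\sum_jO_j)$ has trace zero against every harmonic $\tau$. Its trace against $\rho_P$ is the imaginary part of

$$\big(1-p(1-\cos\omega)+i\gamma\sin\omega\big)^d.$$

This number has modulus at least $1/4$ and argument of order $d\gamma\omega\asymp\sqrt d\,s^2$.

For part 2, let $\bar\rho$ be the group average of $\rho_P$. For harmonic $\tau$ we have $D(\rho_P\|\tau)=D(\rho_P\|\bar\rho)+D(\bar\rho\|\tau)$. The first term is additive over coordinates. Measuring $O$ and applying Pinsker's inequality to the two nonzero outcomes bounds each summand below by $\gamma^2/(2p)\ge cs^4$. ∎

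**Proof of Theorem 3.4.** Constants here may depend on $\kappa$, $R$, the kernel and the orders of tensors, but never on $d$ or $h$. Let $X'\sim P'$ be as in Lemma A.3. It is $\kappa$-regular, since Poincaré inequalities pass to marginals and products. We first show that

$$\|\rho_P-\rho_{P'}\|_1\to0\quad\text{uniformly as }z_{h+1}\to0.\tag{11}$$

*Moments.* For a $p$-tensor define $|T|_z^2=\sum z_{j_1}\cdots z_{j_p}T_{j_1\dots j_p}^2$. This norm is multiplicative under tensor products. By Lemma A.4 and the AM–GM inequality, the whitened cumulants of order $p\ge2$ satisfy $|K_p|_z^2\le C\sum_jz_j^p\le C$. The same holds for the whitened cumulants $K_p'$ of $X'$.

The tensors $K_p$ and $K_p'$ differ only for $p\ge3$, and only at tuples containing an index above $h$. At such a tuple, $z_{j_1}\cdots z_{j_p}\le z_{h+1}\sum_iz_{j_i}^{p-1}$. Lemma A.4 then gives

$$|K_p-K_p'|_z^2\le Cz_{h+1}\sum_jz_j^{p-1}\le Cz_{h+1}.$$

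By the moment–cumulant formula, the whitened moment tensors differ by at most $C\sqrt{z_{h+1}}$ in this norm. Consequently

$$\mathbb E\,X^{\otimes n}(X^{\otimes n'})^\top-\mathbb E\,X'^{\otimes n}(X'^{\otimes n'})^\top=(Z^{1/2})^{\otimes n}\,L\,(Z^{1/2})^{\otimes n'},\qquad\|L\|_2\le C\sqrt{z_{h+1}}.$$

Since $\|Z^{1/2}\|_4^4\le R$, Hölder's inequality with exponents $(4,2,4)$ bounds the trace norm of this difference by $C\sqrt{z_{h+1}}$. Partial traces give the same bound with a factor $|X|^{2i}$, respectively $|X'|^{2i}$, inside the expectations.

*Features.* We may use the equivalent feature map

$$\phi(x)=\bigoplus_nv_n(|x|)\otimes x^{\otimes n},\qquad v_n(r)=\big(a\mapsto a^{n/2}e^{-ar^2/2}/\sqrt{n!}\big).$$

Discarding $a>a_0$ and $n>n_0$ costs at most $\nu(a>a_0)+a_0R/n_0$ in mean square, under either law. After this truncation, each $v_n$ is a bounded, continuous, even function with values in $L^2(\nu)$.

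The Poincaré inequality gives $\mathbb Ee^{c|X|},\mathbb Ee^{c|X'|}\le C$. By Bernstein's weighted approximation theorem, polynomials approximate any bounded continuous function in the norm $\sup_re^{-c|r|/4}|\cdot|$. Apply this to finite-dimensional projections of the $v_n$, and keep the even parts.

Thus $\phi$ is approximated in mean square, uniformly over our laws, by fixed maps $\bigoplus_{n\le n_0}p_n(|x|^2)\otimes x^{\otimes n}$ with vector-valued polynomials $p_n$. Mean-square approximation of features implies trace-norm approximation of covariance operators. For each fixed map, the two covariance operators differ by $O(\sqrt{z_{h+1}})$ by the moment bound. This proves (11).

*Orbits.* We have $z_{h+1}^2\le R/(h+1)$ and $\sum_{j>h}z_j^4\le Rz_{h+1}^2$. By (11) and Lemma A.3, some dimension-free $h$ gives $\|\rho_P-\rho_{P''}\|_1\le\varepsilon/2$. If $d\le h$, take $P''=P$.

The first $h$ coordinates have second moment at most $R$, and $\phi$ is uniformly continuous. Rounding those coordinates to a fixed finite net of a large ball therefore changes the operator by at most $\varepsilon/2$. Let $Q$ be the rounded law and $m$ the size of the net. ∎

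### A.3 Proofs for Section 4

**Proof of Corollary 4.1.** Let $V^*$ be optimal, and let $V$ be a top-$M$ eigenspace of a harmonic $\tau$. Then

$$\operatorname{Err}(V)-\operatorname{Err}^*_M\le\operatorname{tr}(\Pi_{V^*}-\Pi_V)(\rho_P-\tau)\le\|\rho_P-\tau\|_1.$$

The eigenvectors of $\tau$ can be chosen inside its blocks. Taking $\tau=\rho_z$ and $\tau=\rho_Q$ gives parts 1 and 3.

For part 2, let $V$ be a top-$M'$ eigenspace of $\rho_G$, with $M'$ as stated, and let $W=\Pi_{V^\perp}V^*$. Eigenvalues outside $V$ are at most $1/M'$, so $\operatorname{tr}\Pi_W\rho_G\le M/M'$. Data processing for the test $\Pi_W$ gives

$$\Delta\ge\operatorname{tr}(\Pi_W\rho_P)\log(M'/M)-\log2.$$

Hence $\operatorname{tr}\Pi_W\rho_P\le\varepsilon$. The claim follows because $V^*\subseteq V\oplus W$. ∎

**Proof of Corollary 4.2.** By the Brascamp–Lieb inequality, $V=F_A$ for a posterior covariance $0\preceq A\preceq I$. Parseval's identity on the group shows that $\bar V$ is the group average of $V$. So $\bar V=F_{\bar A}$, where $\bar A$ is the average of $A$ and $\|A-\bar A\|\le1$.

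For the RBF kernel, Lemma A.2 shows that both functions are 2-Lipschitz. Each has standard deviation at most $2\sqrt\kappa s$. Their means differ by $|\operatorname{tr}(A-\bar A)(\rho_P-\rho_G)|$, which Theorem 3.1 bounds.

For the second claim, $(V-\bar V)^2$ is the quadratic form of a contraction in $\phi\otimes\phi$. This is a feature map of the isotropic kernel $k^2$. By (11) for $k^2$, it suffices to bound its expectation under $P'$.

Under $P'$, the function $\bar V$ is the conditional expectation of $V$ given the first $h$ coordinates and the absolute values of the others. The mean square is therefore at most the expected conditional variance given the first $h$ coordinates. Discarding $a>a_0$ changes $V$ by at most $2\sqrt{\nu(a>a_0)}$ and leaves a $2\sqrt{a_0}$-Lipschitz function. The Gaussian Poincaré inequality gives the bound

$$\big(2\sqrt{a_0}\,z_{h+1}+2\sqrt{\nu(a>a_0)}\big)^2.$$

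Choose $a_0$ large and then $h$ large. ∎

**Proof of Theorem 4.3.** Here $C$ depends only on $\sigma$. Theorem 3.1 and the Poincaré inequality, applied to the symmetric part of a bounded $B$, give

$$\mathbb E|F_B(X)-\operatorname{tr}(\rho_zB)|\le\delta\|B\|.\tag{12}$$

*Variance.* On $[0,1]$ the function $(u-\Psi(u))/(\sigma^2+u)$ has slope at least $\sigma^2/(1+\sigma^2)^2$ and changes sign. So $v$ is unique, and $|u-v|\le C|u-\Psi(u)|$.

Let $\phi_i=\phi(x_i)$ and $A=(I+\sigma^{-2}\sum_i\phi_i\otimes\phi_i)^{-1}$, so that $V=F_A$. Let $A_i$ omit the $i$th point. Put $V_i=F_{A_i}(x_i)$, $\hat v=\operatorname{tr}\rho_zA$ and $\hat v_i=\operatorname{tr}\rho_zA_i$. The Sherman–Morrison formula gives

$$A\phi_i=\frac{\sigma^2A_i\phi_i}{\sigma^2+V_i},\qquad A_i-A=\frac{\sigma^2+V_i}{\sigma^4}\,A\phi_i\otimes A\phi_i.$$

Since $\sum_iA\phi_i\otimes A\phi_i=\sigma^2(A-A^2)$, exchangeability gives $\mathbb E|\hat v_i-\hat v|\le C/N$.

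Set $L(u)=\rho_z(I+N\rho_z/(\sigma^2+u))^{-1}$. Then $\operatorname{tr}L(u)=\Psi(u)$ and $\|NL(u)\|\le1+\sigma^2$, and $NL(u)$ is 1-Lipschitz in $u$. Multiply $I=A+\sigma^{-2}\sum_iA\phi_i\otimes\phi_i$ by $L(\hat v)$ and take traces:

$$\Psi(\hat v)=\operatorname{tr}L(\hat v)A+\frac1N\sum_i\frac{\langle\phi_i,NL(\hat v)A_i\phi_i\rangle}{\sigma^2+V_i}.$$

In the $i$th summand, replace $\hat v$ by $\hat v_i$, which is independent of $x_i$. Apply (12) conditionally to the numerator and to $V_i$. Then restore $\hat v$ and $A$, using $0\preceq N\rho_zL\preceq C\rho_z$ and $A_i\succeq A$. Each summand is thereby within $C(\delta+1/N)$ of $N\operatorname{tr}(\rho_zL(\hat v)A)/(\sigma^2+\hat v)$ in $L^1$.

With this replacement the right side equals $\operatorname{tr}\rho_zA=\hat v$. Hence $\mathbb E|\hat v-v|\le C(\delta+1/N)$. By (12), the same bound holds for $\mathbb E|V(X)-v|$.

The HVGP variance is $F_{\tilde A}$ for a deterministic contraction $\tilde A$, and

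$$0\le\operatorname{tr}\rho_z\tilde A-v=\sum_{\lambda_S<\eta/N}\frac{N\lambda_S^2}{\sigma^2+v+N\lambda_S}\le\frac\eta{\sigma^2}.$$

A further use of (12) proves the variance bound.

*Mean.* Treat the test input as one of $n=N+1$ exchangeable points. Let $\Pi$ project onto the inducing subspace. For a projection $E$, let $K_E$ be the Gram matrix of the vectors $E\phi_i$. The means $\mu$ and $\tilde\mu$ are the leave-one-out Gaussian predictors for the matrices

$$H=K_I+\sigma^2I,\qquad\tilde H=K_\Pi+(\sigma^2+e)I.$$

Let $E$ be the spectral projection of $\Pi^\perp\rho_P\Pi^\perp$ on $(2\eta/N,\infty)$, and put $E'=\Pi^\perp-E$. Then

$$\operatorname{tr}E\rho_P\le\frac\eta N\operatorname{rank}E+\delta\le\tfrac12\operatorname{tr}E\rho_P+\delta,$$

so $\operatorname{tr}E\rho_P\le2\delta$. We split $H-\tilde H=K_E+K_{E'}-eI$ into three parts and bound their expected trace norms.

- The positive matrix $K_E$ contributes at most $2\delta n$.
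- The diagonal of $K_{E'}-eI$ contributes at most $3\delta n$, by (12).
- The off-diagonal part of $K_{E'}$ has expected squared Frobenius norm $nN\operatorname{tr}(E'\rho_PE')^2\le2\eta n$. It contributes at most $n\sqrt{2\eta}$.

Thus $\mathbb E\|H-\tilde H\|_1\le n(5\delta+\sqrt{2\eta})$.

The $i$th leave-one-out residual is $(H^{-1}y)_i/(H^{-1})_{ii}$, and likewise for $\tilde H$. Both denominators lie in $[(2+\sigma^2)^{-1},\sigma^{-2}]$, and

$$\sum_i\big|(H^{-1}-\tilde H^{-1})_{ii}\big|\le\sigma^{-4}\|H-\tilde H\|_1.$$

For $y\sim\mathcal N(0,H)$ we have $\mathbb E_y(H^{-1}y)_i^2\le\sigma^{-2}$ and

$$\mathbb E_y\big|(H^{-1}-\tilde H^{-1})y\big|^2=\operatorname{tr}\tilde H^{-1}(H-\tilde H)\tilde H^{-1}+\operatorname{tr}(H^{-1}-\tilde H^{-1})\le2\sigma^{-4}\|H-\tilde H\|_1.$$

So the squared differences of the $n$ pairs of predictions sum to at most $C\|H-\tilde H\|_1$ in expectation over $y$. By exchangeability, $\mathbb E|\mu(X)-\tilde\mu(X)|^2\le C(\delta+\sqrt\eta)$. ∎
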